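# Matched Langevin Correction: A Dimension-Free Bound on the Train–Inference Gap after Fine-Tuning Regular Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) trains a flow model on noisy rollouts and deploys it with a deterministic Euler sampler. We bound the gap between the two for the *trained* model at a *finite* number of steps. We use the rollouts of LC-GRPO with a matched Langevin step size and variance, on a geometric grid shared by training and inference. Suppose the reward is bounded and Lipschitz, the data are strongly log-concave, and the reference steps follow the probability flow exactly. Then $\tilde O(\beta^{-2}\varepsilon^{-2})$ steps suffice in every dimension, where $\beta$ is the KL weight: for each maximizer of the KL-regularized objective over all velocity fields, both samplers are within $\varepsilon$ of the reward-tilted law in total variation. We extend the bound to some multimodal data, to smooth inexact references, and to smooth near-optimal models. Placing the steps before a frozen sampler removes the assumptions on data and reference, provided the reward is Lipschitz in that sampler's input. For arbitrary data, in contrast, the original placement can need $\tilde\Omega(\sqrt d)$ steps to gain constant reward at bounded KL cost, even when the reference has no sampling error.

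## 1 Introduction

Flow models generate samples by integrating an ordinary differential equation (ODE) with Euler steps. To align them with a reward, methods based on Group Relative Policy Optimization (GRPO) replace each step by a Gaussian transition whose likelihood can be optimized (Liu et al., 2025; Xue et al., 2025). The noise is removed at deployment. The sampler that is trained and the sampler that is used therefore have different laws.

Guo et al. (2026) reduce this gap with LC-GRPO, which follows each Euler step with a Langevin step. Their two theorems concern one transition driven by the true score. Training changes the velocity, however, and Tweedie's formula then need not return the score of the sampler's marginal. This leaves open the question that motivates the method: *after the finite-step rollouts have been optimized, what does the Euler sampler produce?*

In continuous time, Domingo-Enrich et al. (2024) show that one noise level makes the optimal ODE sample the reward-tilted law. Three difficulties separate that result from a finite-step guarantee. A finite-step policy can only move the mean of a Gaussian, so it has a different optimum. The likelihood-ratio bounds used for noisy samplers do not apply to deterministic ones. Finally, a flow step moves a sample by a distance proportional to $\sqrt d$, so Taylor expansions lose powers of the dimension.

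Our starting point is an identity specific to Langevin-corrected rollouts. At one step size, the Langevin drift is the next Euler step up to scaling. The deployed sampler is then exactly the composition of every second policy mean, whatever the network weights.

Our contributions are the following.

1. For bounded Lipschitz rewards, regular data and an exact reference, the optimal finite-step model samples nearly the tilted law under both samplers, with a dimension-free number of steps (Theorem 3). A smooth inexact reference adds a term proportional to its own error. Smooth near-optimal models satisfy a weaker bound (Theorem 4).
2. The same step count holds in front of any frozen sampler whose composition with the reward is Lipschitz. It depends polylogarithmically on that Lipschitz constant (Corollary 1).
3. Regularity cannot simply be dropped. For some data, exact rollouts on a geometric grid need $\tilde\Omega(\sqrt d)$ steps before any policy can gain constant reward at bounded KL cost (Theorem 5). Accurate rollouts alone therefore do not make few-step RL work.

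## 2 Related Work

**Train–Inference Gap in Flow RL.** Wang and Yu (2025), Guo et al. (2026) and Li et al. (2026) design transitions that keep the pretrained marginals more accurately. Domingo-Enrich et al. (2024) treat the trained optimum in continuous time. Sheng et al. (2025) bound the continuous-time reward gap for affine score corrections, and give a general Wasserstein bound that grows with the noise level. Han et al. (2024) study the discrete Gaussian control problem and prove regularity and convergence of policy iteration under sufficiently strong regularization. We use the same kind of Bellman recursion. We know of no earlier dimension-free bound on the deterministic sampler of its optimum.

**Discretization of Diffusion Samplers.** Denoising too far and adding noise back is a known way to preserve marginals (Karras et al., 2022; Xu et al., 2023). Total variation bounds for ODE samplers of a fixed target grow polynomially with $d$ (Chen et al., 2023; Li et al., 2024). Like Li et al. (2024), we track densities through deterministic steps. Xun and Price (2026) prove an $\tilde\Omega(\sqrt d)$ query bound for sampling from inexact scores. Our lower bound concerns control when sampling is exact. It uses the sharp decoding threshold of Shannon's random codes, whose counterpart in diffusion models is studied by Biroli et al. (2024).

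**RL in Noise Space.** Training a policy over the input of a frozen generator is due to earlier work (Venkatraman et al., 2025; Wagenmaker et al., 2025; Shin et al., 2026). Corollary 1(c) gives a finite-step guarantee for this idea.

## 3 Preliminaries

**Flow Matching.** The rectified-flow path is $(1-t)x_0+tz$, with $x_0\sim p_0$ and $z\sim\mathcal N(0,I_d)$. We divide the state by $1-t$ and use $r=t^2/(1-t)^2$ as time. In these *heat coordinates* the marginal is $p_r=p_0*\mathcal N(0,rI_d)$, the score is $s_r=\nabla\log p_r$, and the exact flow is
$$\mathrm dX_r/\mathrm dr=-\tfrac12s_r(X_r).$$
We use levels $r_1>\dots>r_{N+1}>0$, with $N$ even and $r_{k+1}=(1-\kappa)r_k$. Sampling starts from $x_1\sim p_{r_1}$.

Let $T_k$ be the model's Euler step from $r_k$ to $r_{k+1}$. Choosing a velocity at level $k$ is the same as choosing the map $T_k$. The reference model has steps $\Phi_k$. We call it *exact* if $\Phi_k$ is the exact flow map, so that its velocity is the average velocity over the step (Geng et al., 2025).

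**Langevin Correction.** In the original coordinates, LC-GRPO applies the drift $x\mapsto x+\epsilon_t\,s(x,t)$ after each Euler step, where $s(x,t)=-(x+(1-t)v(x,t))/t$. It then adds Gaussian noise of variance $2\epsilon_t$. The last Euler step has no correction.

**KL-Regularized RL.** Let $R:\mathbb R^d\to[0,1]$ be the reward, and put $B=1/\beta\ge1$. We study the population objective
$$J(T)=\mathbb E\,R(\text{rollout output})-\beta\,\mathrm{KL}(P_T\,\|\,P_{\rm ref}),\tag{1}$$
where $P_T$ is the law of the rollout path. The maps $T_1,\dots,T_{N-1}$ range over all measurable maps. The last step has no likelihood and is frozen: $T_N=\Phi_N$. The target is the tilted law
$$\nu\propto e^{R/\beta}\,p_{r_{N+1}}.$$
We write $q_{\rm roll}$ and $q_{\rm ode}$ for the output laws of the rollout and of the Euler sampler.

## 4 Method

**Matched Langevin Step.** Let $t'<t$ be the next time on the grid. At time $t$ we use
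$$\epsilon_t=\frac{t(t-t')}{1-t'},\qquad\text{noise variance }\;2\epsilon_t-\frac{\epsilon_t^2}{t^2}.\tag{2}$$
To first order this is the memoryless noise level of Domingo-Enrich et al. (2024). It differs from the rule $\sqrt{2\epsilon_t}\propto t$ used in the experiments of Guo et al. (2026).

**Lemma 1.** *For every velocity field, the correction (2) at level $k$ is $x\mapsto T_k(x)+\sqrt{r_k-r_{k+1}}\,\xi$ in heat coordinates, with $\xi\sim\mathcal N(0,I_d)$.*

*Proof.* Substitution gives $x+\epsilon_ts(x,t)=\frac{1-t}{1-t'}\big(x-(t-t')v(x,t)\big)$. Also $1-\epsilon_t/t^2=\sqrt{r_{k+1}/r_k}$, so the variance is $t^2(1-r_{k+1}/r_k)$. Now divide the state by $1-t$. ∎

**Algorithm 1 (Matched Langevin Rollout).** Put $m_k=T_{k+1}\circ T_k$ and $h_k=r_{k+1}-r_{k+2}$.

1. Draw $x_1\sim p_{r_1}$.
2. For $k=1,\dots,N-1$, set $x_{k+1}=m_k(x_k)+\sqrt{h_k}\,\xi_k$.
3. Return $x_{N+1}=T_N(x_N)$.

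With $\Psi_k=\Phi_{k+1}\circ\Phi_k$, the KL term in (1) is $\sum_k\mathbb E|m_k(x_k)-\Psi_k(x_k)|^2/(2h_k)$. An exact reference gives $x_k\sim p_{r_k}$ for all $k$. For every model, the Euler sampler is
$$T_N\circ\dots\circ T_1=m_{N-1}\circ\dots\circ m_3\circ m_1.\tag{3}$$

**The Gap after Training.** By (3), it is enough to understand the optimal policy means. We show that the first four derivatives of the value function have dimension-free *Frobenius* norms. The terms of order $\sqrt d$ then occur only in divergences, which Gaussian integration by parts controls.

**Theorem 1 (Informal).** *Let $p_0$ be $\alpha$-strongly log-concave, the reference exact, and $R\in[0,1]$ be $L$-Lipschitz. There is a grid with*
$$N=O\!\Big(\frac1{\beta^2\varepsilon^2}\log^2\frac{2+L^2/\alpha}{\beta\varepsilon}\Big)$$
*on which every maximizer of (1) has $\mathrm{TV}(q_{\rm ode},\nu)\le\varepsilon$ and $\mathrm{TV}(q_{\rm roll},\nu)\le\varepsilon$.*

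The reward need not be concave, so $\nu$ can be multimodal. The formal statement is Theorem 3 in Appendix A. It also covers references built from the instantaneous velocity. Those need $\tilde O(\sqrt d)$ steps at fixed $\beta$ and $\varepsilon$, and the power of $d$ comes only from the error already present before training.

**A Barrier for General Data.** For some data, one noise injection selects among exponentially many outcomes, and the following step makes the selection costly to undo. Before the injection a mean shift has almost no effect on the reward. After it, a useful shift is too expensive.

**Theorem 2 (Informal).** *For a geometric grid with $\kappa\le1/2$ whose interior levels span $[1,2]$, and with $N\lesssim\sqrt{d/\log d}$, there are data and a 1-Lipschitz reward in $[0,1]$ such that, with an exact reference, every model has rollout reward*
$$\tfrac12+O\big((1+\mathrm{KL})\,N^2/d\big),$$
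*whereas $\nu$ has reward above $0.7$.*

## 5 Conclusion

For regular data and an accurate reference, matched Langevin rollouts keep the train–inference gap small at the end of KL-regularized training. For arbitrary data, few-step Gaussian policies face an obstacle unrelated to sampling error. Exploration can instead be moved to the input of a frozen sampler, at a cost governed by the logarithm of a Lipschitz constant.

These results concern optimal and smooth near-optimal solutions of (1). They do not cover clipping, group normalization, finite-sample optimization, or a change of grid at inference, and we report no experiments. The optimal step count for arbitrary data remains open.

## References

- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Biroli, Bonnaire, De Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications.*
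- Chen, Chewi, Lee, Li, Lu, Salim (2023). The probability flow ODE is provably fast. *NeurIPS.*
- Domingo-Enrich, Drozdzal, Karrer, Chen (2024). Adjoint matching. arXiv:2409.08861.
- Geng, Deng, Bai, Kolter, He (2025). Mean flows for one-step generative modeling. arXiv:2505.13447.
- Guo, Yuan, He, Wang, Ding (2026). LC-GRPO. arXiv:2608.05600.
- Han, Razaviyayn, Xu (2024). Stochastic control for fine-tuning diffusion models. arXiv:2412.18164.
- Karras, Aittala, Aila, Laine (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS.*
- Li, Wei, Chi, Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Li, Zhang, Zhu (2026). Flow-Map GRPO. arXiv:2607.00535.
- Liu et al. (2025). Flow-GRPO. arXiv:2505.05470.
- Sheng, Zhao, Chen, Yao, Tang (2025). Understanding sampler stochasticity in training diffusion models for RLHF. arXiv:2510.10767.
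- Shin et al. (2026). NPO: Noise-space reward alignment for few-step generative models. arXiv:2610.21125.
- Venkatraman et al. (2025). Outsourced diffusion sampling. arXiv:2502.06999.
- Wagenmaker et al. (2025). Steering your diffusion policy with latent space reinforcement learning. arXiv:2506.15799.
- Wang, Yu (2025). Coefficients-preserving sampling for reinforcement learning with flow matching. arXiv:2509.05952.
- Xu et al. (2023). Restart sampling for improving generative processes. *NeurIPS.*
- Xue et al. (2025). DanceGRPO. arXiv:2505.07818.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Theoretical Analysis

Throughout, $c$ and $C$ are absolute constants. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $L^1$ norm of a signed measure, and $G_h$ for convolution with $\mathcal N(0,hI_d)$. For a vector field $w$ and a function $g$, put
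$$[w]_j=\sup_{x,\ |a|=1}|\nabla^j(a\cdot w)(x)|,\qquad\delta_r(w)=\operatorname{div}w+s_r\cdot w,\qquad\mathcal L_rg=\delta_r(\nabla g).$$
The operator $\mathcal L_r$ acts on tensors entrywise. Both assumptions below concern $r\in[r_{N+1},r_1]$.

**Assumption 1 (Regular Data).** For some $\Lambda\ge1$ and $S>0$, we have $[s_r]_j\le(\Lambda/r)^{(j+1)/2}$ for $1\le j\le4$, and $\nabla s_r\preceq(-1/r+S/r^2)I_d$.

By Lemma 5, $\alpha$-strongly log-concave data satisfy this with $\Lambda=4$ and $S=1/\alpha$.

**Assumption 2 (Smooth Reference).** The maps $\Phi_k$ are the flow maps of $\mathrm dX/\mathrm dr=-\hat s_r(X)/2$. The field $\hat s_r$ is $C^4$ in $x$, and it and these derivatives are piecewise continuous in $r$. It satisfies $[\hat s_r]_j\le(\Lambda/r)^{(j+1)/2}$ for $1\le j\le4$, and $a\cdot(\nabla\hat s_r)a\le-3|a|^2/(4r)$ for $r\ge8S$.

With $e_r=\hat s_r-s_r$, the error of the reference is
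$$\varepsilon_0=\int_{r_{N+1}}^{r_1}\Big(\sqrt{\Lambda/r}\,\|e_r\|_{L^2(p_r)}+\|\nabla e_r\|_{L^2(p_r)}\Big)\mathrm dr.\tag{4}$$
Under Assumption 1, an exact reference satisfies Assumption 2 with $\varepsilon_0=0$.

**Theorem 3 (Gap after Training).** *Let Assumptions 1 and 2 hold. Let $R\in[0,1]$ be $L$-Lipschitz, and enlarge $S$ so that $S\ge L^{-2}$. Suppose*
$$\kappa\le\frac c{\Lambda B},\qquad r_1\ge\frac S{\kappa^4},\qquad r_{N+1}\le\frac{\kappa^3}{L^2},$$
*and put $\Theta=N\kappa\asymp\log(r_1/r_{N+1})$. Then (1) has a maximizer, and every maximizer satisfies*
$$\mathrm{TV}(q_{\rm ode},\nu)\le C\Big(\frac{(\Lambda B\Theta)^2}N+e^B\varepsilon_0\Big),\qquad\mathrm{TV}(q_{\rm roll},\nu)\le C\Big(\frac{\Lambda B\Theta}{\sqrt N}+e^B\varepsilon_0\Big).$$

**Corollary 1.** *Let $R\in[0,1]$ and $0<\varepsilon<1$.*

*(a) Under Assumption 1 for all $r>0$, with an exact reference, an $L$-Lipschitz reward and $S\ge L^{-2}$, both distances are at most $\varepsilon$ on a grid with $N=O\big(\Lambda^2B^2\varepsilon^{-2}\log^2(2SL^2\Lambda B/\varepsilon)\big)$.*

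*(b) If the reference instead takes Euler steps with the exact instantaneous velocity, Theorem 3 holds with $\varepsilon_0\le C\Lambda^2\Theta^2\sqrt d/N$.*

*(c) Let $F$ be any measurable map such that $R\circ F$ is $L$-Lipschitz, with $L\ge1$. Run Algorithm 1 for $p_0=\mathcal N(0,I_d)$ with the exact reference, and apply $x\mapsto F(x/\sqrt{1+r_{N+1}})$ to the output. On a grid with $N=O\big(B^2\varepsilon^{-2}\log^2(2LB/\varepsilon)\big)$, both output laws of every maximizer are within $\varepsilon$ in total variation of the law proportional to $e^{R/\beta}F_\#\mathcal N(0,I_d)$.*

*Proof.* For (a), take $\kappa=c\varepsilon^2/\big(\Lambda^2B^2\log(2SL^2\Lambda B/\varepsilon)\big)$, $r_1=S/\kappa^4$, and the least admissible even $N$. Then $\Theta\le C\log(SL^2/\kappa)$. Part (b) is Lemma 6. For (c), apply (a) with $\Lambda=S=1$ and push all laws forward. ∎

In (c), the reference steps are scalar multiplications. If $F$ consists of $n$ Euler steps, each $K$-Lipschitz with $K\ge1$, and $R$ is 1-Lipschitz, one can take $\log L=n\log K$. The velocity in $F$ need not correspond to any score.

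The factor $\sqrt d$ in (b) is necessary. Take standard Gaussian data and $R=0$. The Euler output then has the correct standard deviation multiplied by $\prod_k\cos(\arctan\sqrt{r_k}-\arctan\sqrt{r_{k+1}})$. This product is at most $1-c/N$ if the grid spans $[1,2]$, so $\mathrm{TV}(q_{\rm ode},\nu)\to1$ when $N=o(\sqrt d)$.

**Theorem 4 (Near-Optimal Models).** *In the setting of Theorem 3, let $J(T)\ge\max J-\beta\gamma$, and put*
$$\zeta=\Lambda B\Theta/\sqrt N+e^B\varepsilon_0+\sqrt\gamma.$$
*Then $\mathrm{TV}(q_{\rm roll},\nu)\le C\zeta$. Suppose also that $m_k=(\mathrm{id}+u_k)\circ\Psi_k$, where $|\nabla^ju_k|\le Kh_k(\Lambda B/r_k)^{(j+1)/2}$ for $j=0,1,2$ and some $K\ge1$. Then*
$$\mathrm{TV}(q_{\rm ode},\nu)\le CK\Lambda B\Theta\,\zeta^{1/4}.$$
*There is a maximizer satisfying this smoothness condition with an absolute constant $K$.*

**Theorem 5 (Barrier for General Data).** *Let $\kappa\le1/2$, $r_2\ge2$, $r_N\le1$ and $d\kappa^2\ge C\log(dN)$. There are a law $p_0$ on the sphere of radius $\sqrt d$ and a 1-Lipschitz reward $R\in[0,1]$ such that, with the exact reference, every model satisfies*
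$$\Big|\mathbb E_{q_{\rm roll}}R-\frac12\Big|\le C\,\frac{1+\mathrm{KL}(P_T\|P_{\rm ref})}{d\kappa^2}.\tag{5}$$
*If also $d\kappa^2\ge CB$, every model with $J(T)\ge0$ has $\mathrm{TV}(q_{\rm roll},\nu)\ge0.2$.*

Such grids have $\kappa\ge c/N$. Both conditions on $d\kappa^2$ therefore hold when $N\le c\sqrt{d/(B+\log d)}$.

### A.1 Proof of Theorem 3

Put
$$A=C_0\Lambda B,\qquad\ell_k^2=r_{k+1}/A,\qquad\tau=\kappa A=h_k/\ell_k^2.$$
The absolute constant $C_0$ is fixed in Step 2, and no constant before that point depends on it. We take $c$ small enough that $\tau\le1$. The grid conditions give $\Theta\ge1$.

**Step 1: The value function is Lipschitz.** Define $V_{N+1}=BR$ and $V_N=V_{N+1}\circ\Phi_N$. For $k\le N-1$, define
$$W_k=G_{h_k}V_{k+1},\qquad U_k(y)=\max_z\Big\{W_k(z)-\frac{|z-y|^2}{2h_k}\Big\},\qquad V_k=U_k\circ\Psi_k.\tag{6}$$
These functions take values in $[0,B]$. By dynamic programming, $V_k$ is the optimal value of $J/\beta$ from level $k$ when the mean maps are chosen freely.

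The first two operations in (6) do not increase Lipschitz constants. Hence $\operatorname{Lip}V_k\le\operatorname{Lip}\Psi_k\operatorname{Lip}V_{k+1}$, and $\|\nabla\Psi_k-I\|_{\rm op}\le C\kappa\Lambda$ by Lemma 2. We claim
$$\operatorname{Lip}V_k\le C\sqrt{\Lambda B/r_k}.\tag{7}$$

Let $n=\lceil1/(\kappa\Lambda)\rceil$. If $k+n>N$, then $\operatorname{Lip}V_k\le CBL$ and $r_k\le C\kappa^3/L^2$, which gives (7).

Otherwise, take an optimal trajectory $(x_j)$ from $x_k=x$. Its expected KL cost is at most $B$. Starting from $x+z$, choose means so that the trajectory is $x_j+(1-(j-k)/n)_+\,z$. The output is unchanged. The shift from the reference mean changes in $n$ transitions, by vectors $d_j$ with $|d_j|\le C\kappa\Lambda|z|$. Thus $\sum_j|d_j|^2/h_j\le C\Lambda|z|^2/r_k$, and Cauchy–Schwarz gives
$$V_k(x)-V_k(x+z)\le C\sqrt{\Lambda B/r_k}\,|z|+C\Lambda|z|^2/r_k.$$
Subdividing the segment from $x$ to $x+z$ proves (7).

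Next let $j$ be the last index with $r_{j+1}\ge8S$, so that $r_j\le32S$. Assumption 2 gives $\operatorname{Lip}\Psi_i\le(1-\kappa)^{3/4}$ for $i<j$. Therefore
$$\sqrt{r_1}\operatorname{Lip}V_1\le C(r_j/r_1)^{1/4}\sqrt{\Lambda B}\le C\kappa\sqrt{\Lambda B}.\tag{8}$$

**Step 2: Higher derivatives.** This step is a discrete form of the Bernstein and Bakry–Émery method. Put $\mathcal E_k(g)=\sum_{j=1}^4\ell_k^{2j}|\nabla^jg|^2$. For a small absolute $\theta$ and large $C_0$, we show by backward induction that, everywhere,
$$\mathcal E_k(W_k)\le2\theta^2,\qquad\mathcal E_k(V_k)\le\theta^2\qquad(k\le N-1).\tag{9}$$
We drop the index $k$ from $W,U,h,\ell$.

Suppose first that $\mathcal E_k(W)\le2\theta^2$. Then $h\|\nabla^2W\|_{\rm op}\le2\tau\theta\le1/2$. The maximization in (6) is $1/(2h)$-strongly concave. Its solution $Y(y)$ is the inverse of the diffeomorphism $z\mapsto z-h\nabla W(z)$. Put $M=\nabla Y=(I-h\nabla^2W(Y))^{-1}$. Differentiating gives
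$$\nabla U=\nabla W(Y),\qquad\nabla^2U=\nabla^2W(Y)M=(M-I)/h,\qquad\nabla^3U=\nabla^3W(Y)[M,M,M].$$
Similarly, $\nabla^4U$ is $\nabla^4W(Y)[M,M,M,M]$ plus three terms of norm at most $Ch|\nabla^3W(Y)|^2$. We have $\|M\|_{\rm op}\le1+C\tau\theta$ and $\kappa\Lambda\le\tau/C_0$. With Lemma 2, this yields
$$\mathcal E_k(U)\le(1+C\tau\theta)\sup\mathcal E_k(W),\qquad\mathcal E_k(V_k)\le(1+C\tau/C_0)\sup\mathcal E_k(U).\tag{10}$$

For tensor-valued $g$, Bessel's inequality in the Hermite basis reads
$$\sum_{i\ge0}\frac{h^i}{i!}|\nabla^iG_hg|^2\le G_h|g|^2.\tag{11}$$
For $k=N-1$, apply it to $g=\nabla V_N$. For $1\le j\le4$ we get $\ell^j|\nabla^jW|\le C\tau^{-3/2}\ell BL\le CB/A^2$. With (10), this proves (9) at $k=N-1$ once $C_0$ is large.

For $k<N-1$, apply (11) to $g=\nabla^jV_{k+1}$, keep the terms $i=0,1$, and sum with weights $\ell^{2j}$. The induction hypothesis gives
$$(1+\tau)\,\mathcal E_k(W)\le(1+C\kappa)\theta^2+\tau\ell^2|\nabla W|^2.$$
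By (7), $\ell^2|\nabla W|^2\le C/C_0\le\theta^2/16$ for large $C_0$. Thus $\mathcal E_k(W)\le2\theta^2$, and (10) gives
$$\mathcal E_k(V_k)\le\theta^2\,\frac{(1+C\tau\theta)(1+C\tau/C_0)(1+\tau/16+C\tau/C_0)}{1+\tau}.$$
Choosing $\theta$ small and then $C_0$ large makes this at most $\theta^2$. This proves (9).

Put $m_k^*=Y_k\circ\Psi_k$. For any model, telescoping and strong concavity give
$$\mathbb EV_1(x_1)-\frac{J(T)}\beta=\sum_k\mathbb E\Big[V_k-W_k(m_k)+\frac{|m_k-\Psi_k|^2}{2h_k}\Big](x_k)\ \ge\ \sum_k\frac{\mathbb E|m_k-m_k^*|^2(x_k)}{4h_k}.\tag{12}$$
The middle expression vanishes when $m_k=m_k^*$. Each $m_k^*$ is a diffeomorphism, so the backward recursion $T_k=T_{k+1}^{-1}\circ m_k^*$ defines a maximizer.

Every $x_k$ has a positive density, so every maximizer has $m_k=m_k^*$ almost everywhere. Diffeomorphisms preserve null sets. By (3), all maximizers therefore have the same two output laws, and we may take $m_k=m_k^*$.

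**Step 3: A two-step identity.** Let $\mu_k=e^{V_k}p_{r_k}$, and let $Z_k\in[1,e^B]$ be its mass. Let $\varepsilon_k$ be $e^B$ times the part of the integral (4) over $[r_{k+3},r_k]$, truncated at $r_{N+1}$. Then $\sum_{k\ge1}\varepsilon_k\le3e^B\varepsilon_0$.

Fix an odd $k\le N-1$, and write $h=h_k$ and $\ell=\ell_k$. We claim that
$$E_k:=W_k-h\,\mathcal L_{r_{k+2}}W_k-\tfrac h2|\nabla W_k|^2-V_{k+2}$$
satisfies
$$\|E_k\|_{L^2(\mu_{k+2}/Z_{k+2})}\le C(\tau^2+\varepsilon_k).\tag{13}$$

Let $X_r$ be an exact flow trajectory with $X_{r_{k+2}}\sim\mu_{k+2}/Z_{k+2}$, and let $\|\cdot\|$ be the $L^2$ norm along it. At each level used below, $X_r$ has density $e^\omega p_r$ with $e^\omega\le e^B$ and $\operatorname{Lip}\omega\le C/\ell$. Lemma 3 gives
$$\|\delta_r(w)\|\le C\big(\|w\|/\ell+\|\nabla w\|\big).\tag{14}$$

Suppose $k\le N-3$. Every function $g$ below has $\mathcal E_k(g)\le C$, by Step 2 and Lemma 2. Also $[s_r]_j,[e_r]_j\le C\ell^{-j-1}$. We have
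$$\nabla\mathcal Lg=\mathcal L\nabla g+(\nabla s)\nabla g,\qquad\nabla^2\mathcal Lg=\mathcal L\nabla^2g+\nabla s\,\nabla^2g+\nabla^2g\,\nabla s+\nabla^2s[\nabla g].$$
Apply (14) to each tensor entry and sum the squares. This gives
$$\|\nabla^j\mathcal Lg\|\le C\ell^{-j-2}\ \ (j=0,1,2),\qquad\|\mathcal L\mathcal Lg\|+\|\delta((\nabla s)\nabla g)\|\le C\ell^{-4}.\tag{15}$$

To a function $g$ at level $r$ we attach its *value* $g(X_r)$, its *slope* $\ell\nabla g(X_r)$, and its *curvature* $\ell^2\mathcal L_rg(X_r)$. Slopes are bounded by $C$, and curvatures have norm at most $C$. Let $D=\partial_r-\frac12s_r\cdot\nabla$ be the derivative along $X$. We use three operations, with all errors measured in $\|\cdot\|$.

*(i) Smoothing.* Replace $g$ at level $\bar r$ by $G_ag$ at level $\bar r-a$, where $a\le h$. The family $g_r=G_{\bar r-r}g$ satisfies $Dg=-\frac12\mathcal Lg$. By Lemma 4 and (15),
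$$\ell\|D\nabla g\|+\ell^2\|D\mathcal Lg\|\le C\ell^{-2}.$$
So slope and curvature change by $O(\tau)$. The value increases by $\frac a2\mathcal Lg+O(\tau^2)$.

*(ii) Maximization.* Replace $W=W_{k+1}$ by $U=U_{k+1}$ at the same level. Since $|Y(y)-y|\le C\tau\ell$, the formulas of Step 2 give, uniformly,
$$U=W+\tfrac{h_{k+1}}2|\nabla W|^2+O(\tau^2),\qquad|\nabla(U-W)|\le C\tau/\ell,\qquad|\nabla^2(U-W)|\le C\tau/\ell^2.$$
By (14), slope and curvature change by $O(\tau)$.

*(iii) Pullback.* Replace $U_{k+1}$ at level $r_{k+3}$ by $V_{k+1}$ at level $r_{k+1}$. Let $g_r$ be $U_{k+1}$ composed with the reference flow from $r$ to $r_{k+3}$. Then $Dg=\frac12e_r\cdot\nabla g$, so $\|Dg\|\le C\|e_r\|/\ell$. For $j=1,2$ we also have $|\nabla^jDg|\le C\ell^{-j}(\ell^{-2}+|e_r|/\ell)$. Lemma 4 and (14) give
$$\ell\|D\nabla g\|+\ell^2\|D\mathcal Lg\|\le C\big(\ell^{-2}+\|e_r\|/\ell\big).$$
Since $\|e_r\|\le e^{B/2}\|e_r\|_{L^2(p_r)}$, the integral of $\|e_r\|/\ell$ is at most $C\varepsilon_k$. So the value changes by $O(\varepsilon_k)$, and slope and curvature change by $O(\tau+\varepsilon_k)$.

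The sequence (i), (ii), (iii), (i) leads from $V_{k+2}$ through $W_{k+1}$, $U_{k+1}$ and $V_{k+1}$ to $W_k$. It starts and ends at level $r_{k+2}$. Since $h_{k+1}=(1-\kappa)h$ and $\kappa\le\tau$,
$$W_k=V_{k+2}+h\,\mathcal LV_{k+2}+\tfrac h2|\nabla V_{k+2}|^2+O(\tau^2+\varepsilon_k).$$
The slopes and curvatures of $W_k$ and $V_{k+2}$ differ by $O(\tau+\varepsilon_k)$. This proves (13) for $k\le N-3$.

For $k=N-1$, (11) and (14) give $\|\mathcal LG_aV_N\|\le CBL/\sqrt a$ for $0<a\le h$. Thus smoothing changes the value of $V_N$ by at most $CBL\sqrt h\le CB\kappa^2\le C\tau^2$. The same bound holds for $h\mathcal LW_k$ and $h|\nabla W_k|^2$. By Grönwall's inequality, the values of $V_N$ and $V_{N+1}$ differ by at most $CBL\int\|e_r\|\,\mathrm dr\le C\varepsilon_k$. So (13) holds here too.

**Step 4: The Euler sampler.** Put $\eta=N\tau^2+e^B\varepsilon_0$, and note that $N\tau^2=C_0^2(\Lambda B\Theta)^2/N$. We may assume $\eta$ is below a small absolute constant, since otherwise both claims are trivial.

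We have $\Psi_{k\#}\mu_k=e^{U_k}\,\Psi_{k\#}p_{r_k}$, so Lemma 4 gives
$$\|\Psi_{k\#}\mu_k-e^{U_k}p_{r_{k+2}}\|_1\le\varepsilon_k.\tag{16}$$
Shifting the Gaussian and applying Jensen's inequality gives $e^{U_k}\le G_{h_k}e^{V_{k+1}}$. Since $G_{h_k}p_{r_{k+2}}=p_{r_{k+1}}$, it follows that
$$\int e^{U_k}p_{r_{k+2}}\le Z_{k+1},\qquad Z_k\le Z_{k+1}+\varepsilon_k.\tag{17}$$
The second inequality also holds for $k=N$, by Lemma 4. In particular $Z_j\le2Z_k$ for $j\le k$.

For odd $k$, let $\tilde\mu=Y_{k\#}(e^{U_k}p_{r_{k+2}})$. Its density at $z$ is
$$p_{r_{k+2}}\big(z-h\nabla W_k(z)\big)\,\exp\!\Big(W_k(z)-\tfrac h2|\nabla W_k(z)|^2\Big)\det\big(I-h\nabla^2W_k(z)\big).$$
Expand the logarithms of the first and last factors to first order. The remainders are at most $h^2[s]_1|\nabla W_k|^2$ and $h^2|\nabla^2W_k|^2$, and both are $O(\tau^2)$ uniformly. Hence
$$\tilde\mu=\mu_{k+2}\exp\big(E_k+O(\tau^2)\big).$$
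Since $1-e^u\le|u|$, (13) bounds the mass of $(\mu_{k+2}-\tilde\mu)_+$ by $CZ_{k+2}(\tau^2+\varepsilon_k)$. By (17), the mass of $\tilde\mu$ is at most $Z_{k+2}+\varepsilon_{k+1}$. Together with (16), these give
$$\|m^*_{k\#}\mu_k-\mu_{k+2}\|_1\le CZ_{k+2}(\tau^2+\varepsilon_k+\varepsilon_{k+1}).\tag{18}$$
Pushforwards do not increase $\|\cdot\|_1$. So for every odd $k\le N+1$,
$$\|(m^*_{k-2}\circ\dots\circ m^*_3\circ m^*_1)_\#\mu_1-\mu_k\|_1\le CZ_k\eta,\qquad|Z_1/Z_k-1|\le C\eta.\tag{19}$$

It remains to compare $\mu_1/Z_1$ with $p_{r_1}$. For an $\alpha$-strongly log-concave law and a $\lambda$-Lipschitz $g$, one has $\mathbb Ee^{g-\mathbb Eg}\le e^{\lambda^2/(2\alpha)}$ (Bakry et al., 2014). By Assumption 1, this applies to $p_{r_1}$ with $\alpha=1/(2r_1)$. With (8), it gives
$$\|\mu_1/Z_1-p_{r_1}\|_1+\mathbb E|V_1(x_1)-\log Z_1|\le C\kappa\sqrt{\Lambda B}\le C\eta.\tag{20}$$
Since $\nu=\mu_{N+1}/Z_{N+1}$, (3), (19) and (20) prove $\mathrm{TV}(q_{\rm ode},\nu)\le C\eta$.

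**Step 5: The rollout.** Let $P^*$ be the optimal path law. At $x_k$, the mean shift is $h_kb_k$, where $b_k=\nabla W_k(m_k^*(x_k))$. Define
$$g_k=V_{k+1}(x_{k+1})-W_k(m_k^*(x_k))-\sqrt{h_k}\,b_k\cdot\xi_k.$$
Given the past, both $g_k$ and its gradient in $\xi_k$ have mean zero. Two applications of the Gaussian Poincaré inequality give $\mathbb Eg_k^2\le h_k^2\sup|\nabla^2V_{k+1}|^2\le C\tau^2$ for $k\le N-2$. For $k=N-1$, one application gives $\mathbb Eg_k^2\le Ch_k(BL)^2\le C\tau^2$.

Put $g_N=0$. Then $M_k=\sum_{j<k}g_j$ is a martingale with $\mathbb EM_k^2\le CN\tau^2$. The log-likelihood ratio of transition $j$ is $\sqrt{h_j}\,b_j\cdot\xi_j+h_j|b_j|^2/2$, which equals $V_{j+1}(x_{j+1})-V_j(x_j)-g_j$. So, on paths up to level $k$,
$$\frac{e^{V_k(x_k)}}{Z_k}\,P_{\rm ref}=\exp\big(M_k+V_1(x_1)-\log Z_k\big)\,P^*.$$
For odd $k$, (19) and (20) bound the $P^*$-mean absolute value of the exponent by $C(\sqrt N\tau+\eta)$. This also bounds the mass by which $P^*$ exceeds the left side.

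By Lemma 4, the reference law of $x_k$ is within $C\varepsilon_0$ of $p_{r_k}$. The $x_k$-marginal of the left side is therefore within $Ce^B\varepsilon_0$ of $\mu_k/Z_k$. We conclude that
$$\mathrm{TV}\big(\mathrm{law}_{P^*}(x_k),\ \mu_k/Z_k\big)\le C\big(\sqrt N\tau+e^B\varepsilon_0\big)\qquad(k\text{ odd}).\tag{21}$$
Taking $k=N+1$ finishes the proof. ∎

### A.2 Proof of Theorem 4

We may assume that $\zeta$ is small. Put $a_k=\mathbb E_{P_T}|m_k-m_k^*|^2(x_k)/h_k$. By (12), $\sum_ka_k\le4\gamma$, so $\mathrm{KL}(P_T\|P^*)\le2\gamma$. By Pinsker's inequality and (21), the law of $x_k$ is within $C\zeta$ of $\mu_k/Z_k$ for odd $k$. This proves the first claim.

The maximizer built in Step 2 has $u_k^*=h_k\nabla U_k$. It satisfies the smoothness condition by (9) and (10).

For the Euler bound we may assume that $K\tau$ is small, because the claimed bound is at least a constant times $KN\tau\,\zeta^{1/4}\ge cK\tau$. Fix an odd $k$, and put $v=u_k-u_k^*$. Then $|\nabla^jv|\le CK\tau\ell^{1-j}$ for $j\le2$. Let $\rho=e^{U_k}p_{r_{k+2}}/Z_k$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. By (16), $\rho$ is within $C\zeta$ of the law of $\Psi_k(x_k)$. Hence
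$$\|v\|^2/\ell^2\le\tau a_k+CK^2\tau^2\zeta.$$
Integration by parts and Lemma 3 give
$$\|\nabla v\|^2=-\int v\cdot\big(\mathcal Lv+(\nabla v)\nabla U_k\big)\,\mathrm d\rho\le CK\tau\|v\|/\ell.$$

The maps $F_\lambda=\mathrm{id}+u_k^*+\lambda v$, $\lambda\in[0,1]$, are diffeomorphisms. Put $w=(\nabla F_\lambda)^{-1}v$. For a test function $\varphi$,
$$\frac{\mathrm d}{\mathrm d\lambda}\int\varphi\circ F_\lambda\,\mathrm d\rho=-\int(\varphi\circ F_\lambda)\big(\delta(w)+w\cdot\nabla U_k\big)\,\mathrm d\rho.$$
Here $|w|\le2|v|$ and $|\nabla w|\le C(|\nabla v|+|v|/\ell)$. Lemma 3 and the two bounds above yield
$$\|F_{1\#}\rho-F_{0\#}\rho\|_1\le C\big(\|v\|/\ell+\|\nabla v\|\big)\le CK\tau\,(a_k/\tau+\zeta)^{1/4}.$$
By (16), inequality (18) therefore holds for $m_k$ after adding $Z_k$ times this quantity. By Jensen's inequality, these quantities sum to at most
$$CKN\tau\big(4\gamma/(N\tau)+\zeta\big)^{1/4}.$$
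Since $N\tau=C_0\Lambda B\Theta\ge1$ and $\gamma\le\zeta$, telescoping as in Step 4 proves the theorem. ∎

### A.3 Proof of Theorem 5

**Construction.** Choose $2\le k\le N$ with $a:=r_k\in[1,2]$. The noise that produces $x_k$ has variance $\kappa a$. Let $w=\vartheta\kappa$, where $\vartheta\le1/8$ is a small absolute constant fixed below.

Draw $n=\lfloor(1+1/(a-w))^{(d-1)/2}\rfloor$ codewords $c_i$ independently and uniformly from the sphere of radius $\sqrt d$. Give them independent uniform labels $b_i\in\{\pm1\}$. Let $p_0$ be uniform on the codewords.

Call a probability *negligible* if it is at most $Ce^{-cdw^2}$ after averaging over the codebook. Put $\rho(r)=(1+r)^{-1/2}$, and write $\cos(x,y)=x\cdot y/(|x||y|)$. Let $x=c_I+\sqrt r\,z$, with $I$ uniform and $r\le2$. Each of the following fails with negligible probability.

- **(F1)** $\cos(x,c_I)\ge\rho(r+w)$ and $\big||x|^2/d-1-r\big|\le w$.
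- **(F2)** $\cos(x,c_j)\le\rho(a-2w)$ for all $j\ne I$.
- **(F3)** If $r=a$, a given decoder, which may depend on the codebook, does not return $I$.
- **(F4)** For given levels $r,r'$, the exact flow has $|X_r-X_{r'}|\le2\sqrt d\,|\sqrt r-\sqrt{r'}|$.

(F1) follows from Gaussian and $\chi^2$ tail bounds. For (F2), a spherical cap $\{\cos\ge\rho\}$ has measure at most $(1-\rho^2)^{(d-1)/2}$, and a union bound gives $e^{-cdw}$.

(F3) is the strong converse for the Gaussian channel. Let $\imath$ be the logarithm of the density ratio of $\mathcal N(c_I,aI_d)$ to $\mathcal N(0,(1+a)I_d)$ at $x$. Decoding regions are disjoint, so the success probability is at most $\mathbb P(\imath>\log n-u)+e^{-u}$ for every $u>0$. We have
$$\imath=\tfrac d2\log(1+1/a)-\tfrac12|z|^2+\tfrac{|x|^2}{2(1+a)},\qquad\log n\ge\tfrac d2\log(1+1/a)+cwd.$$
Taking $u=cwd/2$ and using the same tail bounds proves (F3).

For (F4), $\mathrm dX/\mathrm d\sqrt r=\mathbb E[z\mid X_r]$. By Jensen's inequality, the average velocity $\bar v$ over the interval has $\mathbb Ee^{|\bar v|^2/4}\le\mathbb Ee^{|z|^2/4}=2^{d/2}$. So $\mathbb P(|\bar v|>2\sqrt d)\le e^{-d/2}$.

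Say that $x$ *decodes to* $i$ if $d/2\le|x|^2\le4d$, $\cos(x,c_i)\ge\rho(a-3w)$, and $\cos(x,c_j)\le\rho(a-2w)$ for all $j\ne i$. The two thresholds differ by at least $cw$. By (F1) and (F2), for $r\le a-4w$ the point $c_I+\sqrt rz$ decodes to $I$, except with negligible probability.

Let $\mathcal C_\pm$ be the codewords with label $\pm1$. Let $R$ be
$$\tfrac12+\tfrac12\big(\mathrm{dist}(x,\mathcal C_-)-\mathrm{dist}(x,\mathcal C_+)\big),$$
clipped to $[0,1]$; if one class is empty, $R$ is the corresponding constant. This reward is 1-Lipschitz. If $x$ decodes to $i$, every other codeword is farther from $x$ by at least $cw\sqrt d\ge1$. In that case $2R(x)-1=b_i$.

For $x$ at level $a$, let $j(x)$ be the index of the codeword nearest to its flow image at level $a-4w$.

**After level $a$, the outcome is fixed.** Under the reference, $x_k$ flows through level $a-4w\ge r_{k+1}$. The rest of the rollout stays at or below that level and has exact marginals.

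The two ends of any later noise injection can be coupled to the same codeword. So they decode to the same index, except with negligible probability. On each flow segment, place checkpoints at spacing $c'w$ in $\sqrt r$, with $c'$ small. Except with negligible probability, two consecutive checkpoints both decode and satisfy (F4). Their cosines then differ by less than the gap between the thresholds, so their indices agree.

There are $O(N/w)$ such events, and $d\kappa^2\ge C\log(dN)$. Therefore
$$\mathbb P_{\rm ref}\big(2R(x_{N+1})-1\ne b_{j(x_k)}\big)\le e^{-cdw^2}.\tag{22}$$

**Before level $a$, the outcome is unpredictable.** Split the noise that produces $x_k$ into two halves:
$$y=m_{k-1}(x_{k-1})+\sqrt{\kappa a/2}\,\xi',\qquad x_k=y+\sqrt{\kappa a/2}\,\xi''.$$
Put $g(y)=\mathbb E[b_{j(x_k)}\mid y]$, for a fixed codebook and labels. Let $x,x'$ be two conditionally independent copies of $x_k$ given $y$. Averaging over codebook and labels gives
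$$\mathbb E_{\rm ref}\,g(y)^2=\mathbb P_{\rm ref}\big(j(x)=j(x')\big).\tag{23}$$

We show that this is negligible, and we discard negligible events as they occur. Under the reference, $y=c_I+\sqrt{a-\kappa a/2}\,z$. The flow image of $x$ at level $a-4w$ decodes to $j(x)$ and lies within $Cw\sqrt d$ of $x$. With (F1), this gives $x\cdot c_{j(x)}\ge(1-Cw)d$. The same holds for $x'$.

The midpoint $\bar x=(x+x')/2$ is $c_I$ plus Gaussian noise of variance $a-\kappa a/4$. If $j(x)=j(x')=j$, then (F1) for $\bar x$ gives
$$\cos(\bar x,c_j)\ge(1-Cw)\,\rho(a-\kappa a/4+w)>\rho(a-2w).$$
The last inequality holds when $\vartheta$ is small, and we now fix $\vartheta$. Then (F2) for $\bar x$ forces $j=I$, which (F3) excludes. So (23) is negligible.

**Change of measure.** By (22), (23) and Markov's inequality, we can fix a codebook and labels for which
$$\mathcal B=\{|g(y)|>e^{-cd\kappa^2}\}\cup\{2R(x_{N+1})-1\ne b_{j(x_k)}\}$$
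has reference probability at most $e^{-cd\kappa^2}$.

Now take any model. Adding $y$ to the path doubles one term of the KL sum and leaves the others unchanged. The entropy inequality $P(\mathcal B)\log(1/Q(\mathcal B))\le\mathrm{KL}(P\|Q)+\log2$ gives
$$P_T(\mathcal B)\le\frac{2\,\mathrm{KL}(P_T\|P_{\rm ref})+\log2}{c\,d\kappa^2}.$$
The model does not control $\xi''$, so $\mathbb E\,b_{j(x_k)}=\mathbb E\,g(y)$. Hence
$$|\mathbb E(2R(x_{N+1})-1)|\le e^{-cd\kappa^2}+3P_T(\mathcal B),$$
which proves (5).

For the last claim, apply (5) to the reference. Under $p_{r_{N+1}}$, the reward has mean $\frac12+O(1/(d\kappa^2))$ and lies in $\{0,1\}$ with probability at least $1-e^{-cd\kappa^2}$. The tilted mean increases with $B$, and $e/(1+e)>0.73$, so $\mathbb E_\nu R\ge0.72$. A model with $J(T)\ge0$ has $\mathrm{KL}\le B$. By (5), its reward is at most $0.52$ once $d\kappa^2\ge CB$. ∎

### A.4 Auxiliary Lemmas

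**Lemma 2 (Composition).** *Let Assumptions 1 and 2 hold, with $\kappa\Lambda\le c$. Let $\Phi$ be the exact or reference flow between two levels in $[r_{k+3},r_k]$. Then $\|\nabla\Phi-I\|_{\rm op}\le C\kappa\Lambda$, and for $1\le j\le4$,*
$$|\nabla^j(g\circ\Phi)|\le\Big(|\nabla^jg|+C\kappa\Lambda\sum_{i=1}^j(\Lambda/r_k)^{(j-i)/2}|\nabla^ig|\Big)\circ\Phi.$$

*Proof.* Up to a permutation of indices, each term of Faà di Bruno's formula is the image of some $\nabla^ig$ under the tensor product of the linear maps $a\mapsto\nabla^{j_l}(a\cdot\Phi)$, where $j_1+\dots+j_i=j$. Its norm is therefore at most $|\nabla^ig|\prod_l[\Phi]_{j_l}$.

Apply this to $g=a\cdot\hat s_r$, or to $g=a\cdot s_r$, in the integral equation of the flow. The interval has length at most $3\kappa r_k$. Grönwall's inequality and induction on $j$ give $[\Phi-\mathrm{id}]_j\le C\kappa\Lambda(\Lambda/r_k)^{(j-1)/2}$. Substituting these bounds into the formula proves the claim. ∎

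**Lemma 3 (Divergence Bound).** *Let $\omega$ be bounded and Lipschitz, and let $\|\cdot\|$ be the norm of $L^2(e^\omega p_r)$. Every locally Lipschitz field $w$ satisfies*
$$\|\delta_r(w)\|\le(r^{-1/2}+\operatorname{Lip}\omega)\|w\|+\|\nabla w\|.$$

*Proof.* First let $\omega=0$, and write $x=x_0+\sqrt rz$. Tweedie's formula gives $\delta_r(w)(x)=\mathbb E[\operatorname{div}w(x)-z\cdot w(x)/\sqrt r\mid x]$. Gaussian integration by parts gives the standard identity
$$\mathbb E(z\cdot u-\operatorname{div}u)^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}(\nabla u\nabla u)$$
for fields $u(z)$ in the Gaussian Sobolev space. Applying it conditionally on $x_0$, and using Jensen's inequality, gives $\|\delta_r(w)\|^2\le\|w\|^2/r+\|\nabla w\|^2$. For general $\omega$, apply this to $e^{\omega/2}w$. ∎

**Lemma 4 (Derivatives along the Flow).** *With $D=\partial_r-\frac12s\cdot\nabla$,*
$$Ds=\tfrac12\mathcal Ls,\qquad D\nabla g=\nabla Dg+\tfrac12(\nabla s)\nabla g,\qquad D\mathcal Lg=\mathcal LDg+\delta\big((\nabla s)\nabla g\big).$$
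*The reference flow $\Phi$ from $r$ to $r'<r$ satisfies*
$$\|\Phi_\#p_r-p_{r'}\|_1\le\int_{r'}^r\big(u^{-1/2}\|e_u\|_{L^2(p_u)}+\|\nabla e_u\|_{L^2(p_u)}\big)\,\mathrm du.$$

*Proof.* The heat equation gives $\partial_rs=\frac12\Delta s+(\nabla s)s$, which is the first identity. The second follows by differentiating $Dg$. For the third, add
$$D\Delta g=\Delta Dg+\operatorname{tr}(\nabla s\nabla^2g)+\tfrac12\Delta s\cdot\nabla g$$
and
$$D(s\cdot\nabla g)=s\cdot\nabla Dg+\tfrac12\Delta s\cdot\nabla g+s\cdot(\nabla s)\nabla g.$$
For the last claim, let $\varphi$ be a test function with $|\varphi|\le1$. Let $g_u$ be $\varphi$ composed with the reference flow from $u$ to $r'$. Then
$$\frac{\mathrm d}{\mathrm du}\int g_u\,p_u=\frac12\int e_u\cdot\nabla g_u\,p_u=-\frac12\int g_u\,\delta_u(e_u)\,p_u.$$
Integrate in $u$ and apply Lemma 3. ∎

**Lemma 5 (Regular Data).** *Let $\Lambda\ge4$. Suppose every posterior of $x_0$ given $x_0+\sqrt rz$ has Poincaré constant at most $\min(\Lambda r/4,S)$. Then Assumption 1 holds.*

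*Proof.* Let $X$ follow a posterior, with Poincaré constant $C_P$, cumulant generating function $\psi$ and cumulant tensors $\mathcal K_j$. Then
$$\nabla s_r=-I/r+\mathcal K_2/r^2,\qquad\nabla^j(a\cdot s_r)=r^{-j-1}\mathcal K_{j+1}[a]\quad(j\ge2).$$
Since $0\preceq\mathcal K_2\preceq C_PI$, both conditions on $\nabla s_r$ hold.

Define the Appell tensors $P_j$ by $e^{u\cdot X-\psi(u)}=\sum_j\langle P_j(X),u^{\otimes j}\rangle/j!$. For $j\ge1$ and a symmetric tensor $Q$,
$$\mathbb EP_j=0,\qquad\nabla\langle Q,P_j\rangle=j\,Q[P_{j-1}],\qquad\mathbb E[(a\cdot X)P_j]=\mathcal K_{j+1}[a].$$
Iterating the Poincaré inequality gives $\mathbb E\langle Q,P_j\rangle^2\le(j!)^2C_P^j|Q|^2$. By Cauchy–Schwarz, $|\mathcal K_{j+1}[a]|\le j!\,C_P^{(j+1)/2}$ for $|a|=1$. Finally, $j!\le2^{j+1}$ for $j\le4$. ∎

If $p_0$ is $\alpha$-strongly log-concave, each posterior is $(\alpha+1/r)$-strongly log-concave. Its Poincaré constant is then at most $\min(r,1/\alpha)$ (Bakry et al., 2014).

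The lemma also covers products of one-dimensional densities proportional to $e^{-\alpha x^2/2+\phi(x)}$, where $\phi$ has oscillation at most $b$. Such a perturbation multiplies the Poincaré constant by at most $e^b$, and taking products does not increase it. So $\Lambda=4e^b$ and $S=e^b/\alpha$ are admissible, although these laws can have exponentially many modes.

**Lemma 6 (Instantaneous Velocity).** *Let Assumption 1 hold, with $\kappa\Lambda\le c$. Euler steps with the exact instantaneous velocity satisfy Assumption 2 with $C\Lambda$ in place of $\Lambda$, and $\varepsilon_0\le C\Lambda^2\sqrt d\,\kappa\Theta$.*

*Proof.* Put $\sigma=\sqrt r$ and $u_\sigma=-\sigma s_r$. The Euler step from level $k$ is $F_{\sigma_{k+1}}$, where $F_\sigma=\mathrm{id}+(\sigma-\sigma_k)u_{\sigma_k}$. It is the flow of $\hat u_\sigma=u_{\sigma_k}\circ F_\sigma^{-1}$, so we take $\hat s=-\hat u/\sigma$.

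Apply the Faà di Bruno bound of Lemma 2 to the equation $F^{-1}=\mathrm{id}-(\sigma-\sigma_k)u_{\sigma_k}\circ F^{-1}$. Induction on $j$ gives $[F^{-1}]_j\le C(\Lambda/r)^{(j-1)/2}$, and hence $[\hat s]_j\le C(\Lambda/r)^{(j+1)/2}$. The matrix $\nabla\hat u$ equals $\nabla u_{\sigma_k}(I+(\sigma-\sigma_k)\nabla u_{\sigma_k})^{-1}$ at the preimage, so it is symmetric. For $r\ge8S$, its eigenvalues are at least $7/(8\sigma_k)\ge3/(4\sigma)$. This verifies Assumption 2.

Let $v=\hat u-u$ and $D_\sigma=2\sigma D$. By Lemma 4, the acceleration of the exact flow is $\dot u=D_\sigma u=-s-r\mathcal Ls$. Since $\hat u$ is constant along its own trajectories,
$$D_\sigma v=-(\nabla\hat u)v-\dot u,\qquad D_\sigma\nabla v=-\nabla v\nabla u-\nabla\hat u\nabla v-\nabla^2\hat u[v]-\nabla\dot u,$$
with $v=0$ at $\sigma_k$.

Let $\|\cdot\|$ be the norm of $L^2(p_r)$. We have $\|s\|\le\sqrt{d/r}$ and $|\nabla^js|\le\sqrt d\,[s]_j$. Lemma 3 and the identity $\nabla\mathcal Ls=\mathcal L\nabla s+(\nabla s)^2$ give
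$$\|\dot u\|\le C\Lambda^{3/2}\sqrt d/\sigma,\qquad\|\nabla\dot u\|\le C\Lambda^2\sqrt d/\sigma^2.$$
The tensor $\nabla^2\hat u$ is symmetric, so $|\nabla^2\hat u[v]|\le[\hat u]_2|v|$. Grönwall's inequality over an interval of length at most $\kappa\sigma_k$ now gives
$$\|v\|\le C\kappa\Lambda^{3/2}\sqrt d,\qquad\|\nabla v\|\le C\kappa\Lambda^2\sqrt d/\sigma.$$
Since $e=-v/\sigma$, the integrand of (4) is at most $C\kappa\Lambda^2\sqrt d/r$. Integrating proves the claim. ∎
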